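# Eliminating Ghost Code from Knitted-Tree Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The knitted-tree encoding of Faella and Parlato reduces the safety of a tree-manipulating program to a system of constrained Horn clauses (CHCs). Even for a safe program, this system may have no solution definable in the data theory. We ask whether ghost code, the usual remedy, can create one. We work with a message-level presentation of the encoding, and with ghost code that crosses each edge boundedly often and returns control where it took it.

The answer is no for first-order solutions over every data domain, and hence for quantifier-free solutions in theories with quantifier elimination. A first-order solution exists exactly when safety follows by structural induction on properties of single logs. Ghost code does shorten proofs, and for linear real arithmetic we determine the exact exponent. An edge invariant with $S$ predicates, for ghost code with $b$ variables and $r$ crossings per edge, yields a ghost-free one with at most $S^{(b+1)^r}$ predicates. This exponent is optimal for every $b\ge1$ and every odd $r$. Over both the reals and the integers, the gap in size can be doubly exponential.

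## 1 Introduction

Automatic verification of a heap-manipulating program needs a faithful encoding of the heap and an invariant that a solver can write down. Faella and Parlato [8] provide the first for programs on trees. Their *knitted-tree* records an execution as a walk on the input tree, the *lace*, which leaves a bounded *log* at each node. A CHC system with a single unknown, **Lab**, describes the possible logs. They also observe that their running example has a very simple solution.

Satisfiability, however, is weaker than the existence of a solution in, say, linear arithmetic. When an invariant cannot be expressed, the usual response is to add *ghost code*, which computes extra information without affecting the program. One stores sizes or sums in the nodes, saves old values, or makes further traversals. Several verification methods rest on writing or synthesizing such code [2, 12, 14].

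This paper determines what ghost code contributes to knitted-tree proofs. Our ghost code may read anything, keep its own fields and move freely on the input tree. It must keep the logs bounded, and each ghost excursion must end at the node where it began. We prove three results.

1. **Ghost code is never necessary.** If the annotated program has a first-order definable solution, so does the original one (Theorem 1).
2. **Its benefit has an exact exponent.** Every solution gives an invariant on edges, which we call a *contract*. In linear real arithmetic, removing ghost code with $b$ variables and $r$ crossings per edge raises the number of predicates of a contract at most to the power $(b+1)^r$. For odd $r$, no smaller power suffices (Theorems 2 and 3).
3. **The method has the strength of structural induction.** A definable solution exists if and only if safety follows from induction axioms for properties of single logs, with arbitrary data parameters (Theorem 4).

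The first result needs more than projection. A ghost value may depend on an unbounded part of the input, and the values entering a subtree may depend on those that left it earlier. We replace the ghost traffic on each edge by a finite game, and use its winner as the invariant.

*Example.* A program reads a list of letters $a$ and $b$ and counts the pairs in which an $a$ precedes a $b$. It counts them once going forward and once going back, and asserts that the totals agree. The program is safe and has bounded logs, and one might hope that suitable ghost counters give it a linear proof. Corollary 1 shows that no ghost code of the above kind does.

A second program applies a piecewise linear map $2^r$ times to a number, repeats the computation further down the list, and asserts that the results agree. Every quantifier-free linear solution has at least $2^{2^r}$ atoms. Ghost code can instead run a binary search for a step at which the two computations part. It needs one data variable and $r$ sweeps, and the solution then has size polynomial in $r$ (Corollary 2).

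*Organization of the paper.* Section 2 presents the encoding and two equivalent forms of its solutions. Section 3 eliminates ghost code, and Section 4 determines the cost. Section 5 gives the characterization by induction. Sections 6 and 7 discuss related and future work. The appendix contains the remaining proofs.

## 2 Preliminaries

*Data.* Fix a first-order structure $\mathcal D$ in a countable language. Each object below consists of a *tag*, taken from a finite set, and a tuple of data. A set of objects is *definable* if for each tag it is given by a first-order formula. We write LRA for linear real arithmetic and LIA for linear integer arithmetic with congruences. Both have quantifier elimination.

*Values and ports.* A node has port $0$, leading to its parent, unless it is the root. It also has some of the child ports $1,\dots,k$. Its *value* holds its input data and says which ports are present. We assume that some value describes a non-root leaf.

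**Definition 1.** A **knitted machine** $M$ consists of definable sets of values and *messages*, a bound $n$, and a definable function $\mathit{act}$. Its **logs** are defined inductively.

- A value alone is an *initial* log. It is *active* at the root, and otherwise it *waits* at port $0$.
- If $\sigma$ waits at port $j$, then $\sigma\cdot\mathrm{in}(j,\mu)$ is an active log for every message $\mu$.
- If $\sigma$ is active, then $\mathit{act}(\sigma)$ is *halt*, *fail*, or a pair $(j,\mu)$ with $j$ a present port. The last case is allowed only if $\sigma$ has fewer than $n$ events. Then $\sigma\cdot\mathrm{out}(j,\mu)$ is a log that waits at $j$.

On an input tree, execution starts at the root and each message is delivered to the corresponding neighbor. The machine is *safe* if no execution fails.

The *history* $h_j(\sigma)$ is the sequence of messages at port $j$. Its odd-numbered messages travel down, and its even-numbered messages travel up. A log is *final* if it is waiting or its action is *fail*. Thus a failing execution leaves a final log at every node.

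*Programs as machines.* The encoding of [8] gives a knitted machine for each program and choice of parameters. We treat the auxiliary leaves used for allocation as part of their parent. A message holds the data variables and finite-valued fields that the lace carries across an edge, with frame indices replaced by positions in the history. The function $\mathit{act}$ composes the boundedly many steps between an arrival and the next departure. It fails on the exit statuses being queried and halts on the others.

*The CHC system.* The system $\mathcal C(M)$ has the following clauses, whose arguments range over logs.

$$
\begin{array}{lrl}
\text{(I)}&\mathbf{Lab}(\sigma)\leftarrow&\sigma\text{ is initial}\\
\text{(II)}&\mathbf{Lab}(\sigma\cdot\mathrm{out}(j,\mu))\leftarrow&\mathbf{Lab}(\sigma)\wedge \mathit{act}(\sigma)=(j,\mu)\\
\text{(III)}&\mathbf{Lab}(\tau\cdot\mathrm{in}(j',\mu))\leftarrow&\mathbf{Lab}(\tau)\wedge\mathbf{Lab}(\sigma\cdot\mathrm{out}(j,\mu))\wedge h_j(\sigma)=h_{j'}(\tau)\\
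\text{(IV)}&\mathit{false}\leftarrow&\mathbf{Lab}(\sigma)\wedge \mathit{act}(\sigma)=\mathit{fail}
\end{array}
$$

In (III), exactly one of $j,j'$ is $0$. This is the system of [8] with internal steps inlined, and with equality of histories in the role of *consistent_child*. All our results are stated and proved for this presentation.

**Definition 2.** A **contract** for $M$ is a nonempty prefix-closed set $\Pi$ of histories such that, for every active log $\sigma$ whose histories are all in $\Pi$:

- $\mathit{act}(\sigma)\ne\mathit{fail}$, and
- if $\mathit{act}(\sigma)=(j,\mu)$, then $h_j(\sigma)\mu\in\Pi$.

A **summary** for $M$ is a set $U$ of histories such that every final log $\sigma$ whose child histories are all in $U$ is a non-root log with $h_0(\sigma)\in U$.

A contract is an agreement that no node is the first to break. A summary is a bottom-up proof that final logs cannot be assembled into a whole tree.

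**Lemma 1.** *The following are equivalent: (i) $\mathcal C(M)$ has a definable solution; (ii) $M$ has a definable contract; (iii) $M$ has a definable summary. Specifically, a contract $\Pi$ gives the solution "all histories of $\sigma$ are in $\Pi$", and a summary $U$ gives the contract*

$$\{h:\ \text{each nonempty prefix of }h\text{ is in }U\text{ iff its length is even}\}.$$

The proof is in Appendix A.1.

## 3 Ghost Extensions: Replacing Ghost Code by Games

Ghost code attaches data to the messages of the program and also sends messages of its own. We write both kinds as pairs $(\mu,\gamma)$. Here $\mu$ is a message of $M$ or the symbol $\bot$, and $\gamma$ consists of a tag and $b$ data values. The pair is *real* if $\mu\neq\bot$. The *erasure* $\mathit{er}$ deletes the events with $\mu=\bot$ and drops $\gamma$ from the others.

**Definition 3.** A **ghost extension** of $M$ is a knitted machine $G$ with the same values as $M$ and with such pairs as messages. Whenever $\rho$ is an active log of $G$ and $\mathit{er}(\rho)$ is a log of $M$, we require:

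- **(a)** if $G$ sends a real message $(\mu,\gamma)$ on port $j$, then $\mathit{er}(\rho)$ is active and $M$ sends $\mu$ on $j$;
- **(b)** if $G$ halts, then $\mathit{er}(\rho)$ is active and $M$ halts.

It is an **$(r,b)$-extension** if it never sends a message on an edge that already carries $r$ messages.

Every ghost extension is an $(r,b)$-extension for some $r$ and $b$. Ghost code may fail, for instance by overflowing a log, so a solution of $\mathcal C(G)$ must exclude this too. Ghost fields need no separate treatment, because their contents are a function of the node's log.

**Problem 1.** If $\mathcal C(G)$ has a definable solution for a ghost extension $G$ of $M$, does $\mathcal C(M)$ have one, and how large must it be?

**Theorem 1 (Elimination).** *Let $G$ be a ghost extension of $M$. If $\mathcal C(G)$ has a definable solution, then so does $\mathcal C(M)$. If $\mathcal D$ has quantifier elimination, the solution can be taken quantifier-free.*

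*Proof.* Let $G$ be an $(r,b)$-extension, and let $\Pi$ be a definable contract for it.

For a history $h$ of $M$, define a game $\Gamma(h)$. The players Parent and Child alternately append messages of $G$ to an initially empty history, with Parent first. A move is legal if the resulting history satisfies three conditions:

- it lies in $\Pi$ and has length at most $r$;
- its real messages, after erasure, form a prefix of $h$;
- the odd-numbered real messages were played by Parent and the others by Child.

A player without a legal move loses. Plays are bounded, so one of the players has a winning strategy. Let

$$U=\{h:\ \text{Child wins }\Gamma(h)\}.$$

The first component of a move is either $\bot$ or the next message of $h$. Hence $U$ is definable from $\Pi$ with $r$ nested blocks of $b$ data quantifiers. By Lemma 1, it suffices to show that $U$ is a summary for $M$.

Suppose not. Then some final log $\sigma$ of $M$ has all its child histories in $U$, and either is a root log or has $h_0(\sigma)\notin U$. At every present port $j$, the player representing the neighbor therefore has a winning strategy in $\Gamma(h_j(\sigma))$. This player is Parent for $j=0$ and Child otherwise.

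We run a single node of $G$, with the value of $\sigma$, against these strategies. Its log $\rho$ will satisfy the following invariant: $\mathit{er}(\rho)$ is a prefix of $\sigma$, and each $h_j(\rho)$ is a legal play that follows the neighbor's strategy. The invariant holds initially. We show that $\rho$ can always be extended.

Suppose that $\rho$ waits at $j$. It is the neighbor's turn in that game, and its winning strategy supplies a legal move, which we append. If the move is real, it is the first event of $\sigma$ on port $j$ that is missing from $\mathit{er}(\rho)$. In any log, an incoming event either comes first or directly follows an outgoing event on the same port. That outgoing event is already in $\mathit{er}(\rho)$, so the new erasure is again a prefix of $\sigma$.

Suppose that $\rho$ is active. Its histories are in $\Pi$, so $G$ does not fail. Since $\sigma$ is final, $M$ halts at no prefix of $\sigma$, so by (b) $G$ does not halt. Thus $G$ sends a message, and the extended history is in $\Pi$ and has length at most $r$. If the message is real, then by (a) $M$ sends its first component from $\mathit{er}(\rho)$ on the same port. So $\mathit{er}(\rho)$ is a proper prefix of $\sigma$, and this is the next event of $\sigma$. The move is therefore legal and preserves the invariant.

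We obtain arbitrarily long logs of $G$, contradicting Definition 1. ∎

The theorem turns a limitation of one CHC system into a limitation of all its annotated versions. Consider the pair-counting program of Section 1, with variables $(p,t,q,t')$, initially zero. Going forward, a letter $a$ increments $p$ and a letter $b$ adds $p$ to $t$. Going back, $b$ increments $q$ and $a$ adds $q$ to $t'$. The root fails if $t\ne t'$.

**Corollary 1.** *The pair-counting machine is safe, but for no ghost extension $G$ of it does $\mathcal C(G)$ have a solution definable in LIA or LRA.*

*Proof.* Both $t$ and $t'$ end as the number of pairs, so the machine is safe. By Theorem 1 and Lemma 1, it suffices to exclude a definable contract $\Pi$ for the machine itself.

Let $X$ be the set of triples $(i,j,t)$ for which the history $(i,0,0,0)\,(i,t,j,0)$ is in $\Pi$, and let $i,j$ be positive integers. The execution on $a^ib^j$ gives $(i,j,ij)\in X$. Conversely, let $(i,j,t)\in X$. Run the nodes $a^i$ and answer their outgoing message with $(i,t,j,0)$. All histories stay in $\Pi$, so the root does not fail, and $t=ij$.

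Now write $X$ without quantifiers. For some constant $C$, its truth value is periodic in $t$ for $t>C(i+j+1)$. For large $i=j$, the value $t=ij$ lies in this range and so cannot be the only solution. ∎

*Remark.* The quantifier-free statement needs a hypothesis on $\mathcal D$. Take integer linear arithmetic *without* congruences. A first node reads $u$ and sends $x=2u$, a second relays $x$, and a third reads $v$ and fails if $x=2v+1$. A ghost copy of $u$ gives a quantifier-free solution. Without it, the logs of the second node must define the even numbers.

## 4 The Cost of Elimination

In this section $\mathcal D$ is LRA unless stated otherwise. In a history, let $\bar x_t$ name the data of the $t$-th real message and $\bar\gamma_s$ the ghost data of the $s$-th message.

A set of histories *has $S$ predicates* if there are $S$ rational affine functions of these variables with the following property. Membership of a history is determined by its tags and by the signs of those functions whose variables occur in it. This is the quantity that predicate abstraction has to pay for.

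### 4.1 The Upper Bound

We use a standard fact about projections, proved in Appendix A.2.

**Lemma 2.** *Let $F$ be a set of $S$ affine functions of $(\bar x,\bar\gamma)$, where $\bar\gamma\in\mathbb R^b$. For each minimal subset of $F$ whose $\bar\gamma$-parts are linearly dependent, take a nontrivial combination that cancels $\bar\gamma$. The resulting set $F'$ has at most $S^{b+1}$ elements. Its signs at $\bar x$ determine which sign vectors $F$ attains as $\bar\gamma$ varies.*

A function not involving $\bar\gamma$ forms such a subset by itself, so we keep it in $F'$.

**Theorem 2.** *Over LRA, if an $(r,b)$-extension of $M$ has a contract with $S$ predicates, then $M$ has a contract with at most $S^{(b+1)^r}$ predicates.*

*Proof.* Let $F_r$ be the given set of functions. Obtain $F_{s-1}$ from $F_s$ by Lemma 2, eliminating $\bar\gamma_s$. Then $|F_0|\le S^{(b+1)^r}$.

Fix the tags of $h$, and discard from $F_r$ the functions that mention real variables absent from $h$. This can only shrink the sets $F_s$. We claim that the winner of $\Gamma(h)$ after $s$ legal moves is determined by the tags and the signs of $F_s$.

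For $s=r$, the player to move loses. Assume the claim for $s$. Whether an $s$-th move is legal and winning depends only on tags and on the signs of $F_s$. By Lemma 2, whether such a move exists depends only on tags and on the signs of $F_{s-1}$. This proves the claim.

So $F_0$ suffices for the summary $U$ of Theorem 1, and also for the contract that Lemma 1 derives from it. ∎

In particular, ghost code that transmits only finite-valued information ($b=0$) never saves a predicate.

### 4.2 A Matching Lower Bound

Let $f$ be the tent map: $f(y)=2y$ for $y\le\frac12$, and $f(y)=2-2y$ otherwise. Its iterate $f^t$ has $2^t$ affine pieces, which lie on distinct lines and meet at multiples of $2^{-t}$.

The machine $T_L$ works on a list whose first nodes we call $A_0,\dots,A_L,B_0,\dots,B_L$. Each edge is named after its upper node. A message carries the name of its edge and three variables $x,y,z$.

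- $A_0$ reads $x$ and sets $y:=x$ and $z:=0$.
- $A_i$ sets $y:=f(y)$, for $i\ge1$.
- $B_0$ sets $z:=x$.
- $B_i$ sets $z:=f(z)$, for $i\ge1$.

After its update, $B_L$ halts if $y=z$ and fails otherwise. If the list ends early, the machine halts. With names stored in binary, the program has size polynomial in $\log L$.

**Theorem 3.** *Let $b,\ell\ge1$, let $r$ be odd, and let $L=\ell(b+1)^r$. Over LRA:*

1. *every definable contract for $T_L$ needs at least $2^L$ predicates;*
2. *every definable contract for an $(r,b)$-extension of $T_L$ needs at least $2^\ell$ predicates;*
3. *some $(r,b)$-extension of $T_L$ has a contract with at most $3(rb+3)^2\,2^\ell$ predicates.*

*Letting $\ell$ grow shows that the exponent in Theorem 2 cannot be reduced.*

*Proof.* **Claims 1 and 2.** Consider the pairs $(x,y)$ for which a contract allows the message $(x,y,0)$ on edge $A_L$. Every pair with $y=f^L(x)$ is allowed, since it occurs in an execution. No other pair is allowed, since running $B_0,\dots,B_L$ on it leads to failure.

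The predicates thus define the graph of $f^L$ in the plane. The boundary of a planar set defined by $S$ predicates lies on at most $S$ lines, so $S\ge2^L$. Claim 2 follows by Theorem 2.

**Claim 3.** *The ghost code.* The extension makes $r$ sweeps between $A_0$ and $B_L$, in alternating directions. Sweep 1 accompanies the real messages. After sweep $r$, node $B_L$ performs its real action.

The code maintains nested intervals, starting from $I_0=[0,L]$. In sweep $s$, it divides $I_{s-1}$ into $b+1$ equal parts. Each of the $b$ dividing points is a *mark* $c$, with a position $p_c$ and a ghost variable $w_c$ of that sweep.

The half of the list traversed first writes into $w_c$ its own value at position $p_c$. This value is $y$ at $A_{p_c}$, or $z$ at $B_{p_c}$. The other half compares its value with $w_c$. All other nodes forward $w_c$ unchanged. Writing $[\cdot]$ for truth values, this defines two bits, at least one of which is 1:

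$$\alpha_c=[\,y=w_c\text{ at }A_{p_c}],\qquad \beta_c=[\,z=w_c\text{ at }B_{p_c}].$$

The next interval $I_s$ is the first part whose right endpoint is a dividing point with $\alpha_c\ne\beta_c$. If there is none, it is the last part. Message tags carry the edge name, the sweep number and the table of all comparisons made so far.

We add two further marks. The *start* has position 0, variable $x$ and $\alpha=\beta=1$. The *end* has position $L$, variable $y$ (from edge $A_L$ onward), $\alpha=1$, and $\beta=[\,y=z\text{ at }B_L]$.

*The contract.* Call a history *well formed* if:

- it has at most $r$ messages, all with the same edge name;
- its $s$-th message belongs to sweep $s$, and exactly the first is real;
- each table contains exactly the comparisons due before that point, and extends the earlier tables.

This is a condition on tags. A node fails on a message that violates it. A node whose incoming messages respect it also respects it when sending, since it only adds the entries it owes.

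The contract $\Pi$ consists of the well-formed histories, with one more requirement on those of length $r$. Their last table determines all marks. For all marks $c,d$ with $p_d=p_c+\ell$, we require the following.

| | Edge | Premise | Requirement |
|---|---|---|---|
| (1) | $A_i$ with $p_c\le i<p_d$ | $\alpha_c=1$ | $y=f^{\,i-p_c}(w_c)$ |
| (2) | $A_i$ with $i\ge p_d$, or $B_i$ with $i<p_c$ | $\alpha_c=1$ | $\alpha_d=[\,w_d=f^{\ell}(w_c)]$ |
| (3) | $B_i$ with $p_c\le i<p_d$ | $\alpha_c=\beta_c=1$ | $\alpha_d=[\,w_d=f^{\,p_d-i}(z)]$ |
| (4) | $B_i$ with $i\ge p_d$ | $\alpha_c=\beta_c=1$ | $\alpha_d=\beta_d$ |

*Correctness.* Since $r$ is odd, the last sweep goes down. We must show that each node establishes the requirements on its lower edge, given those on its upper edge.

Tables grow along the node's log. Hence the marks and bits in the last table agree with those that the node used or computed earlier. Also, $w_c$ is unchanged on the edges between $A_{p_c}$ and $B_{p_c}$, and it is mentioned only on those edges. The same holds for $w_d$. Now follow a pair $c,d$ down the list, assuming the premises.

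- At $A_{p_c}$, the bit $\alpha_c=1$ gives (1). Each later application of $f$ preserves it.
- At $A_{p_d}$ we have $y=f^\ell(w_c)$, so the definition of $\alpha_d$ gives (2). This is then carried along unchanged.
- At $B_{p_c}$, the bit $\beta_c=1$ gives $z=w_c$, which turns (2) into (3). Each later application of $f$ preserves it.
- At $B_{p_d}$ we get $\alpha_d=[\,w_d=z\,]=\beta_d$, which is (4). This too is carried along unchanged.

Thus (4) holds for every pair at $B_L$. Suppose that $y\ne z$ there. By induction on $s$, the left endpoint of $I_s$ has $\alpha=\beta=1$ and its right endpoint has $\alpha\neq\beta$. Since $I_r$ has length $\ell$, this contradicts (4). So $B_L$ does not fail, and $\Pi$ is a contract.

*Counting.* Each data condition concerns the graph of some $f^t$, with $t\le\ell$, on an ordered pair of the $rb+3$ variables. One pair needs fewer than $2^{\ell+1}$ lines and $2^\ell$ breakpoints. ∎

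**Corollary 2.** *Over each of LRA and LIA, for every odd $r$ there is a safe list program of size polynomial in $r$ such that:*

- *every quantifier-free solution of its CHC system has at least $2^{2^r}$ atoms;*
- *some $(r,1)$-extension of size polynomial in $r$ has a quantifier-free solution of size polynomial in $r$.*

The proof is in Appendix A.3. The saving comes from interaction. By Theorems 2 and 3, a contract with $S$ predicates for an $(r',b)$-extension of $T_{2^r}$ satisfies

$$(b+1)^{r'}\log_2S\ \ge\ 2^r .$$

With a constant number of ghost passes and polynomially many ghost variables, $S$ therefore remains doubly exponential.

## 5 Reasoning about Knitted-Trees by Induction

A solution of $\mathcal C(M)$ amounts to a single induction without parameters. A human proof may use many inductions, and may feed the data of a node found in one of them into the next. We show that this gives no additional power.

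Say that a log $\tau$ *matches* child port $j$ of $\sigma$ if $\tau$ is a non-root log and $h_0(\tau)=h_j(\sigma)$. The theory $\mathrm{Ind}(M)$ extends the first-order theory of $\mathcal D$ with a sort of nodes, a constant *root*, and functions $\mathit{log}$ and $\mathit{child}_1,\dots,\mathit{child}_k$. It has the following axioms.

- **(A1)** Every node has a final log, and *root* has a root log.
- **(A2)** For each child port $j$ present at $u$, the log of $\mathit{child}_j(u)$ matches that port.
- **(A3)** For each formula $\varphi(\sigma,\bar z)$ of $\mathcal D$ and all $\bar z$: if the log of some node violates $\varphi$, then the log of some node violates it while the logs of all its children satisfy it.

A failing execution gives a model. So a derivation of a contradiction from $\mathrm{Ind}(M)$ is a proof of safety by structural induction.

**Theorem 4.** *$\mathcal C(M)$ has a definable solution if and only if $\mathrm{Ind}(M)$ is inconsistent.*

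*Proof.* Let $U$ be a definable summary, and let $\varphi(\sigma)$ say that $\sigma$ is a non-root log with $h_0(\sigma)\in U$. The root violates $\varphi$. Then (A3) gives a node contradicting the summary property, which is a first-order sentence true in $\mathcal D$.

Conversely, suppose that no definable summary exists. By compactness, it suffices to find a model of (A1), (A2), and (A3) for a finite set $\Phi$ of formulas.

*A game.* Builder starts by displaying a node with a final log $\sigma$. In each round, Tester makes one of two requests.

- Tester picks a displayed node and one of its child ports. Builder displays a new node with a matching final log.
- Tester picks $\varphi\in\Phi$ and data $\bar c$. Builder may *promise* $\varphi(\cdot,\bar c)$. Otherwise he displays a new node whose final log violates it, together with a matching final log that satisfies it for each child port.

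Builder loses if he cannot answer, or if a displayed log ever violates a promise. Let $W_q$ be the set of final logs from which he survives $q$ rounds. It is definable, and $W_{q+1}\subseteq W_q$.

*Closure.* Let $\sigma$ be final, and let each of its child ports $j$ be matched by some $\tau_j\in W_q$. We claim that $\sigma\in W_q$. Builder plays the games for the $\tau_j$ on the side, and displays only copies of $\sigma$ and of nodes from those games.

He answers a request of the first kind at a copy of $\sigma$ with a copy of $\tau_j$. At any other node, he relays it to the corresponding side game.

He relays a request of the second kind to all side games. If one of them displays a violation, he copies it. Otherwise all have promised, so every $\tau_j$ satisfies the formula. He then promises it if $\sigma$ satisfies it, and otherwise displays copies of $\sigma$ and the $\tau_j$.

Each side game receives at most one request per round. Each promise holds for $\sigma$ and is made in every side game. This proves the claim.

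*A model.* Let $U_q$ be the set of parent histories of the non-root logs in $W_q$. By the claim, $U_q$ meets the summary condition at all non-root logs. It is not a summary, so some final root log has all its child histories in $U_q$. By the claim again, this log is in $W_q$.

In an $\omega$-saturated elementary extension $\mathcal D^*$ of $\mathcal D$, some root log therefore lies in every $W_q$. Call a position *good* if Builder can survive $q$ more rounds for every $q$. After a request at a good position, the conditions on his answer form a decreasing chain of satisfiable formulas with finitely many parameters. By saturation, some answer leads to a good position. So Builder can play forever.

During the play, build an elementary chain of countable elementary substructures of $\mathcal D^*$ that contain the displayed data. Let $\mathcal D'$ be its union. By dovetailing, Tester eventually makes every request of the first kind, and every request of the second kind with $\bar c$ in $\mathcal D'$.

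Take $\mathcal D'$ as data and the displayed nodes as nodes, with the first as *root*. Let $\mathit{child}_j(u)$ be the first child displayed for that port, or $u$ if the port is absent. Axioms (A1) and (A2) hold by construction. Each instance of (A3) for $\Phi$ holds, because either it was promised or its witness was displayed. ∎

With Theorem 1, it follows that $\mathrm{Ind}(M)$ is inconsistent whenever $\mathrm{Ind}(G)$ is inconsistent for some ghost extension $G$.

## 6 Related Work

The encoding and its CHC system are due to Faella and Parlato [8]. They characterize the least model and discuss the invariants of their example. They do not study when definable solutions exist or how large they must be. Our summaries resemble the bottom-up clauses of their earlier work on data trees [7], and can be seen as uniform tree interpolants (see [17]). Contracts follow the assume-guarantee rule of Misra and Chandy [13].

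Auxiliary variables are classical in program proofs [1, 15]. The closest predecessor of Theorem 1 is due to Hofmann and Pavlova [11], who remove ghost variables from program logics by quantifying over the ghost state. For ghost fields on an unbounded heap, that state is an unbounded map. Our construction quantifies over boundedly many data values, and so stays within the data theory. For transition systems, Mann et al. [12] and Frenkel et al. [9] use auxiliary reasoning to avoid quantifiers in invariants. Instrumentation [2], recursive functions on trees [10] and intrinsic definitions [14] are further ways of supplying ghost information. Our bounds concern knitted-tree proofs and do not limit those methods in general.

Passing winning strategies along a chain of bounded games is the idea behind the game induction principles of Skelley and Thapen [19]. Theorem 4 is a tree counterpart of Csirmaz's theorem [6], which characterizes Floyd–Hoare provability by nonstandard runs that satisfy induction.

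Linear quantifier elimination is known to be doubly exponential [20], and Brown and Davenport [3] use the tent map to show this. Such a bound does not by itself separate proof systems. Theorem 3 also needs a program all of whose invariants are large, and executable ghost code with a small quantifier-free proof. Our ghost code adapts the search for a first disagreement used in refereed delegation [4, 5]. Letting the two halves alternate as sender is what attains the exponent $(b+1)^r$.

## 7 Conclusions and Directions for Future Research

Logs already contain everything that bounded, returning ghost code can contribute to the existence of a first-order proof. If a safe program has no such proof, one must change the data theory, the backbone or the form of the invariant. If its proofs are merely large, ghost code can help by a doubly exponential factor, and over LRA the largest savings require many alternating passes.

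**Future Work.**

*Integer Arithmetic.* Corollary 2 holds over LIA, but the upper bound of Theorem 2 is proved only over LRA. The exact cost in the presence of congruences is open.

*Synthesis of Ghost Code.* Theorem 3 suggests searching for interactive annotations, in which later passes depend on the results of earlier ones.

*Invariants on Several Nodes.* It would be useful to know whether ghost code can also be eliminated when **Lab** relates the logs of several distant nodes.

## A Additional Proofs

### A.1 Proof of Lemma 1

**(i) ⇒ (ii).** Let $\Pi$ contain $h$ if, for each nonempty prefix $h'\mu$ of $h$, some log $\sigma\cdot\mathrm{out}(j,\mu)$ in **Lab** has $h_j(\sigma)=h'$. Every log whose histories are in $\Pi$ belongs to **Lab**, by induction on its length using (I)–(III). In applying (III), the parity of $h'$ ensures that exactly one of the two ports is 0. Clauses (IV) and (II) then give the two contract conditions.

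**(ii) ⇒ (i).** Let **Lab** contain the logs whose histories are all in $\Pi$. Clauses (I) and (III) are immediate. Clauses (II) and (IV) are the contract conditions.

**(ii) ⇒ (iii).** Let $U$ contain the histories of even length in $\Pi$, and the histories outside $\Pi$ whose shortest prefix outside $\Pi$ has odd length. Let $\sigma$ be final, with its child histories in $U$.

Suppose that all histories of $\sigma$ are in $\Pi$. Then $\sigma$ does not fail. Its child histories have even length, so it does not wait at a child port. Hence it waits at port 0, and $h_0(\sigma)$ has even length and lies in $U$.

Otherwise, consider the first event that takes a history out of $\Pi$. By the contract, it is incoming. It is not on a child port, since it would create a shortest violating prefix of even length. So it is on port 0, the violating prefix has odd length, and $h_0(\sigma)\in U$.

**(iii) ⇒ (ii).** The initial log of a non-root leaf shows that the empty history is in $U$. Let $\Pi$ be as in the statement, and let $\sigma$ be active with its histories in $\Pi$. Its child histories have even length, so they are in $U$. Its parent history, if any, has odd length, so it is not in $U$. Hence $\sigma$ is not final, and it does not fail.

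If $\sigma$ sends $\mu$ on port $j$, the extended log is final. For $j=0$, the summary condition gives $h_0(\sigma)\mu\in U$. For $j\ge1$, it forces some child history out of $U$, and this can only be $h_j(\sigma)\mu$. In both cases the extended history is in $\Pi$. ∎

### A.2 Proof of Lemma 2

A minimal dependent subset has between 1 and $b+1$ elements, so there are at most $S^{b+1}$ of them. Each has a unique dependency up to scaling.

Fix $\bar x$ and a sign vector. After negating some functions, the sign vector requires $g_i>0$ for $i\in P$ and $g_i=0$ for all other $i$. By Motzkin's transposition theorem [18], this system has no solution $\bar\gamma$ exactly when there is a *certificate*. A certificate is a dependency $\lambda$ among the $\bar\gamma$-parts, nonnegative on $P$, whose value $\sum_i\lambda_ig_i$ is either negative, or zero with $\lambda$ nonzero on $P$.

Every dependency is a sum of dependencies with minimal support whose nonzero entries agree with it in sign [16]. Decompose a certificate in this way. If some summand has negative value, it is a certificate. Otherwise all summands have value zero and one of them is nonzero on $P$, so it is a certificate. Solvability is thus determined by the signs of $F'$ at $\bar x$. ∎

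### A.3 Proof of Corollary 2

Take $T_L$ with $L=2^r$ and $b=\ell=1$. The binary digits of the marks are read off the comparison table. The ghost code and contract of Theorem 3 therefore have size polynomial in $r$, and so does the solution given by Lemma 1.

For the lower bound, fix a non-root value with a child, and consider the log in which it has just received $(x,y,0)$ on edge $A_L$. If $y=f^L(x)$, clauses (I)–(III) put this log in **Lab**. If $y\neq f^L(x)$, its membership would let us derive a failing log at $B_L$. So substitution in any solution defines the graph of $f^L$, which over LRA takes at least $2^L$ atoms.

Over LIA, let the root also read a scale $e$, carried in all real messages. Replace $f(y)$ by $2y$ if $2y\le e$, and by $2e-2y$ otherwise. The ghost code and its proof are unchanged. A solution now defines the graph of $f^L$ in the variables $(x,y,e)$. This graph contains the integer points of $2^L$ two-dimensional rational cones, which lie in distinct planes.

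Suppose that the defining formula has fewer than $2^L$ atoms. Then one of these planes is not the zero set of the linear part of any equation or inequality in it. Choose an integer point $v$ of the corresponding cone at which none of the nonzero linear parts vanishes. Let $Q$ be a positive common multiple of the moduli in the formula.

For a large multiple $t$ of $Q$, the points $tv$ and $tv+(0,Q,0)$ satisfy the same atoms. Only the first lies on the graph, a contradiction. ∎
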